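# Procrastinated Optimistic Planning: Learning to Control Arbitrary Supply Chains with Delayed, Noisy, and Censored Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In lost-sales inventory control, orders arrive after a delay, deliveries may fall short, and demand is seen only through sales. Most regret bounds for this problem compare the learner with a heuristic class of policies. The known bound against the optimal policy that is additive in the delay requires one supplier, linear costs, and a long lead time. We show that no such structure is needed when shelves are finite and each demand law has a uniform component. Our algorithm, Procrastinated Optimistic Planning (POP), controls $N$ stores fed by an arbitrary known supply chain, while the laws of demand and of supply shortfalls are unknown and censored. If the chain can recover from past decisions in $\tau$ periods, the regret of POP against the optimal policy is $\tilde O(N\sqrt T+N^2(\tau+1))$. This covers setup costs, batch orders, several suppliers, random lead times with order crossing, and multi-echelon networks. We prove a lower bound of $\Omega(N(\sqrt T+\tau))$. We also show that the regret can be $\Omega(\sqrt{\tau T})$ if the uniform component is too light or the shelves are too large.

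## 1 Introduction

Lost-sales inventory control is a basic problem in operations research and a standard example in reinforcement learning (Szepesvári, 2010). A learner places orders for $T$ periods and collects rewards $r_t$, without knowing the laws $F$ that govern demand and supply. We measure it by the regret

$$\mathrm{Reg}_T\triangleq\sup_{\pi}\mathbb E^{\pi}\sum_{t=1}^T r_t-\mathbb E\sum_{t=1}^T r_t, \tag{1}$$

where $\pi$ ranges over all non-anticipating policies that know $F$. We ask when the delay of replenishment can be made to enter (1) only additively.

**Approaches to Learning in Lost-Sales Systems.** With a lead time $L$, the optimal policy depends on all outstanding orders and has no simple form. The usual response is to weaken the benchmark. Huh et al. (2009), Zhang et al. (2020), and Agrawal and Jia (2022) compete with base-stock policies. Lyu et al. (2024) compete with capped base-stock policies, and Zhang et al. (2025) treat classes such as dual-index policies. Yuan et al. (2021) handle setup costs when there is no lead time.

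*Table 1: Regret under censored demand, omitting logarithms and problem constants.*

| Work | Regret | Benchmark | Supply side | Shelf |
|---|---|---|---|---|
| POP | $\sqrt T+\tau$ | Optimal policy | Arbitrary; $\tau=L$ for pipelines | Finite |
| Chen et al. (2024) | $\sqrt T+L$ | Constant order; optimal policy if $L=\Omega(\log T)$ | One unreliable supplier | Unlimited |
| Agrawal and Jia (2022) | $L\sqrt T$ | Base-stock | One supplier | Unlimited |
| Lyu et al. (2024) | $L\sqrt T$ | Capped base-stock | One supplier | Unlimited |
| Yuan et al. (2021) | $\sqrt T$ | $(s,S)$ policy | Setup cost, $L=0$ | Unlimited |

The closest work is that of Chen et al. (2024). They learn the best constant order, which is nearly optimal for long lead times (Xin and Goldberg, 2016). This route needs a simple policy whose cost per period is within about $T^{-1/2}$ of the optimum. Constant orders lose this property when the lead time is short or orders carry a setup cost.

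Another approach learns a model and plans in it. Generic bounds multiply $\sqrt T$ by the diameter and by the size of the state space (Jaksch et al., 2010). Exogenous structure replaces the latter by the support size of the noise, but a polynomial factor in the episode length remains (Wan et al., 2024). Han et al. (2026) study censored inventory control by a biased sample-average approximation. To our knowledge, none of these results gives an additive delay for a general supply side.

**Imperfect Replenishment: Delay, Noise, and Censoring.** We take the goal of an additive delay from Procrastinated Tree Search (PCTS), introduced by Wang, Basu, and Trummer (2021) for black-box optimization. Following Joulani et al. (2013), PCTS computes the confidence bound of each node from the feedback received so far and acts without waiting for the rest. The missing feedback then costs an additive term per node. Wang et al. also observe that a learner can afford to create such delays on purpose, in order to share expensive work.

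Our algorithm for inventory control has parallels with PCTS. A node is a stock level, and the amount on the shelf acts as a fidelity, since it determines which nodes are observed. The expensive work is a change of plan, which takes the supply chain $\tau$ periods to absorb. Our learner therefore holds back its own feedback and acts on stale confidence bounds.

Two new difficulties arise. Actions are delayed too, so a model error might be amplified for $\tau$ periods. There are also too many nodes to replan whenever one count doubles, as is done by Jaksch et al. (2010).

**Our Contributions.**

1. *Algorithmic:* We propose POP, which keeps a plan until its stale confidence widths exceed twice the fresh ones by a fixed budget (Section 3.1).

2. *Theoretical:* We show that optimal values are Lipschitz in the stock, with a constant that does not depend on the supply chain (Section 3.2). We then show that censoring forces few changes of plan (Section 3.3). Together these give a regret that is additive in the delay (Section 3.4).

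3. *Limits:* We prove that the dependence on $T$ and $\tau$ is optimal up to logarithms. We also prove that additivity fails without our conditions on the demand and the shelf (Section 4).

The results are statistical. We treat planning as an oracle and make no claim of computational efficiency.

## 2 Background and Problem Formulation

There are $N$ stores, each with a shelf of capacity $1$, and $T\ge2$ periods. The stores are fed by a *supply chain*, which is a known Markov decision process with finitely many states, actions, and transition outcomes. None of these cardinalities enters our bounds.

The state at time $t$ is $s_t=(u_t,x_t)$. Here $u_t$ is the state of the chain and $x_t\in[0,1]^N$ is the stock. The initial state $s_1$ is fixed. Period $t$ proceeds as follows.

1. The learner picks an action $q_t$ available at $u_t$ and pays $c(u_t,q_t)\in[-N,N]$.
2. A kernel $P(\cdot\mid u_t,q_t)$ draws $u_{t+1}$ and, for each store $i$, two numbers $a_{t,i},y_{t,N+i}\in[0,1]$.
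3. Store $i$ receives $e_{t,i}=a_{t,i}\min\{y_{t,N+i},d_{t,N+i}\}$, where $d_{t,N+i}$ is supply noise. Its shelf then holds $y_{t,i}=\min\{1,x_{t,i}+e_{t,i}\}$, and any overflow is discarded.
4. Demand $d_{t,i}$ occurs, unmet demand is lost, and $x_{t+1,i}=(y_{t,i}-d_{t,i})^+$.

In step 3, taking $a_{t,i}=1$ gives a random capacity. Taking $y_{t,N+i}=\mathbf 1\{a_{t,i}>0\}$ gives a random yield. The reward is

$$r_t=-c(u_t,q_t)+\sum_{i=1}^N f_i(x_{t,i},e_{t,i},x_{t+1,i}).$$

Each $f_i$ is known, takes values in $[-1,1]$, and is $1$-Lipschitz in each argument. After rescaling, this includes sales revenue and purchase, holding, and overflow costs. A linear lost-sales penalty equals a sales revenue up to a term that no policy affects.

We call $j\in\{1,\dots,2N\}$ a *channel* and $y_{t,j}$ its *level*. The variables $d_{t,j}\ge0$ have unknown distribution functions $F_j$. They are independent of each other and of the randomness in $P$. The learner sees the states, the numbers $a_{t,i}$, the levels, and the censored values $\min\{y_{t,j},d_{t,j}\}$.

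**Structure of the Supply Chain.** We measure delay by the time the chain needs to catch up with a copy of itself.

**Assumption 1 (Recovery time).** There is a function $\rho(u,u')\in[0,\tau]$, with $\rho(u,u)=0$, that has the following property. For all $u\ne u'$ and every action $q'$ at $u'$, there are an action $q$ at $u$ and a random pair $(u_+,u'_+)$ such that

$$1+\mathbb E\rho(u_+,u'_+)\le\rho(u,u').$$

Here $u_+$ is distributed as the successor of $(u,q)$. The variable $u'_+$ is either distributed as the successor of $(u',q')$ or identically equal to $u'$.

Two families satisfy this assumption.

- *Pipelines.* There are any number of suppliers, with fixed order menus and arbitrary bounded ordering costs. Lead times are independent, have known laws on $\{0,\dots,L\}$, and may cross. The state lists the orders of the last $L$ periods and whether they have arrived. Take $q=q'$ and share the transit randomness of the entries on which the lists agree. The time until the youngest differing entry leaves the list is a valid $\rho$, so $\tau=L$.
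- *Communicating chains.* These include serial and distribution networks with finite warehouses in which every state is reachable from every other. Let $\rho(u,u')$ be the least expected time to reach $u'$ from $u$, and take $u'_+=u'$. Then $\tau$ is the diameter of the chain alone.

**Structure of the Demand.** We require that each demand has some spread.

**Assumption 2 (Uniform component).** There are known $\alpha,\lambda\in(0,1]$ such that every demand law $F_i$, $i\le N$, is a mixture that gives weight $\alpha$ to the uniform law on some interval of length $\lambda$.

This holds whenever the demand has a density bounded below on some interval. The location of the interval is unknown. The rest of the mixture and the laws of the supply noise are arbitrary. We write $\mathcal F$ for the set of vectors of laws that satisfy Assumption 2. Appendix C treats integer demand and unknown $(\alpha,\lambda)$.

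**Regret: Performance Metric.** We bound the regret (1) on a single trajectory without resets. For comparison, we recall the closest result. Our proofs do not use it.

**Theorem 1 (Chen et al., 2024, Theorem 1 and Remark 3 of the arXiv version).** *Consider one store with unlimited space, bounded demand, linear holding and lost-sales costs, and one supplier with lead time $L$ and random yield or capacity. Suppose an upper bound on the best constant order is known whose mean supply is below the mean demand. Then some algorithm exceeds $T$ times the optimal average cost by $O((L+\sqrt T)\log T+T\vartheta^L)$, where $\vartheta<1$ depends on the instance.*

## 3 POP: Procrastinated Optimistic Planning

We describe the algorithm, state one lemma for delay and one for censoring, and then combine them. Proofs are in Appendix A. Throughout,

$$\kappa\triangleq\frac{48}{\alpha\lambda^2},\qquad \Lambda\triangleq N(6\tau+\kappa),\qquad R\triangleq\frac{\Lambda}{\kappa},\qquad \iota\triangleq2\ln(2NT).$$

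### 3.1 Algorithmic Framework

A *node* is a pair $(j,z)$, where $j$ is a channel and $z\in\mathcal Z\triangleq\{0,\frac1T,\dots,\frac{T-1}T\}$. Period $t$ *visits* the node if $y_{t,j}>z$. A visit reveals whether $d_{t,j}\le z$.

Let $n_t(j,z)$ count the visits before period $t$. Let $\hat F_{t,j}(z)$ be the fraction of those visits in which the noise was at most $z$, or $0$ if there were none. With $\beta(n)\triangleq\min\{1,\sqrt{\iota/n}\}$ and $\beta(0)\triangleq1$, the confidence set is

$$\mathcal C_t\triangleq\{G\in\mathcal F:\ |G_j(z)-\hat F_{t,j}(z)|\le\beta(n_t(j,z))\text{ for every node}\}.$$

The *width* of a vector of levels, and its piecewise linear version, are

$$B_t(y)\triangleq\frac1T\sum_{j}\sum_{z\in\mathcal Z,\,z<y_j}\beta(n_t(j,z)),\qquad b_t(y)\triangleq\sum_j\int_0^{y_j}\beta\big(n_t(j,\lfloor Tz\rfloor/T)\big)\,dz.$$

They satisfy

$$0\le b_t\le B_t\le\min\{b_t+2N/T,\ 2N\}. \tag{2}$$

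A *bonus* is a function $b(y)=\sum_j b^j(y_j)$ in which each $b^j:[0,1]\to[0,1]$ is $1$-Lipschitz. Every $b_t$ is a bonus. Let $V_{G,b}$ be the optimal value function for noise laws $G$, rewards $r_t+b(y_t)$, and discount factor $\gamma\triangleq1-1/T$. Define the *gain* $g(G,b)\triangleq V_{G,b}(s_1)/T$.

> **Algorithm 1: POP**
>
> **Input:** the supply chain, the reward functions, $T$, $\tau$, $\alpha$, $\lambda$.
>
> For epochs $k=1,2,\dots$, until $T$ periods have elapsed:
>
> 1. Let $t_k$ be the current period.
> 2. Choose $G_k\in\mathcal C_{t_k}$ that maximizes $g(G,b_{t_k})$ to within $1/T$. If $\mathcal C_{t_k}$ is empty, choose any $G_k\in\mathcal F$.
> 3. Follow an optimal stationary policy for the model $(G_k,b_{t_k})$. Keep updating the counts, but leave the model unchanged.
> 4. End the epoch after the first period $t$ at which
> $$\sum_{t'=t_k}^{t}\big[B_{t_k}(y_{t'})-2B_{t'}(y_{t'})\big]\ge R. \tag{3}$$

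The learner never pauses to wait for outstanding orders. We write $I_k$ for the set of periods in epoch $k$, and call the epoch *complete* if (3) holds at its end. Only the last epoch can be incomplete.

Optimism over a set of models in step 2 follows Jaksch et al. (2010). The bonus is not needed for optimism. Its purpose is to limit the number of epochs.

### 3.2 Adapting to Delayed Replenishment

Stock left over by a wrong forecast cannot be offset by new orders for up to $\tau$ periods. One might therefore expect its marginal cost to grow with $\tau$. The first lemma shows that it does not.

**Lemma 1 (Smoothness without delay).** *For every $G\in\mathcal F$ and every bonus $b$, the function $V=V_{G,b}$ satisfies*

*(a) $|V(u,x)-V(u,x')|\le\kappa\|x-x'\|_1$ for all $u,x,x'$;*

*(b) $|V(s)-V(s')|\le\Lambda$ for all states $s,s'$.*

To prove (a), we run two copies of the system with the same supply decisions but different demands. The demands are coupled so that the difference in stock is a bounded supermartingale that dies out. The chain behaves identically in both copies, so its structure plays no role. The coupling is a variant of Mineka's (see Lindvall, 1992), analysed through a concave distance as in Eberle (2016).

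### 3.3 Adapting to Censored Feedback

Censored observations are nested: a visit to a node is also a visit to every lower node of its channel. This fact is often used to evaluate smaller orders from larger ones (Chen et al., 2024; Zhang et al., 2025). We use it to count epochs.

**Lemma 2 (Few changes of plan).** *Fix an epoch $k_0$ and a number $A>0$. On every trajectory, at most $4N(1+\log_2T)A/R$ complete epochs $k\ge k_0$ satisfy*

$$\sum_{t\in I_k}B_{t_{k_0}}(y_t)\le A.$$

The hypothesis measures later epochs with an earlier width, and the bonus is what makes it hold. If a later plan had both high reward and large old width, then the old optimistic gain would have been large too.

### 3.4 Adapting to Delayed, Noisy, and Censored Feedback

**Theorem 2 (Regret of POP).** *Under Assumptions 1 and 2, for every supply chain and a universal constant $C$,*

$$\mathrm{Reg}_T\le138\,\kappa N\sqrt{\iota T}+C\kappa N^2(\tau+\kappa)\,\iota^2.$$

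*The expected number of epochs is at most $6\kappa\sqrt{\iota T}/(6\tau+\kappa)+C\kappa N\iota^2$.*

**Corollary 1 (Pipelines).** *Fix $N$, $\alpha$, and $\lambda$. For every $L\ge0$ and every pipeline with lead times at most $L$, POP has regret $O(\sqrt{T\log T}+(L+1)\log^2T)$ against the optimal policy.*

**Consequences of Theorem 2.**

1. *Cost of the supply side.* The leading term does not involve the chain. Setup costs, batch sizes, extra suppliers, and extra echelons matter only through $\tau$, and only additively.

2. *Benign delays.* If $\tau+\kappa\le\sqrt T/(N\iota^{3/2})$, the bound has the same order as with immediate delivery. Such delays are benign in the sense of Wang et al. (2021).

3. *Little planning.* Assumption 1 remains true when $\tau$ is increased. Running POP with $\tau+\sqrt T/(N\iota^{3/2})$ in place of $\tau$ preserves the order of the bound. It then plans only $O(\kappa N\iota^2)$ times in expectation, although the model is nonparametric.

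## 4 Lower Bounds

Both terms of Theorem 2 are needed, even for a pipeline with a setup cost. Proofs are in Appendix B.

**Theorem 3 (Matching lower bound).** *Let $\alpha=\lambda=1/2$, let $\tau\ge1$ be an integer, and let $T\ge4\tau+4$. There is a pipeline with $N$ stores and lead time $\tau$ on which every learner has regret $\Omega(N(\sqrt T+\tau))$ for some $F\in\mathcal F$.*

For a fixed number of stores and fixed $\alpha,\lambda$ as above, the minimax regret is therefore $\tilde\Theta(\sqrt T+\tau)$. The next result shows that the dependence on $\alpha$ and $\lambda$ cannot be removed.

**Theorem 4 (Multiplicative delay).** *Let $m\ge1$, $\tau=2m+6$, and let $T$ be a multiple of $m+3$. Consider either of the choices*

$$(\alpha,\lambda)=\Big(\frac1{4m},\,1\Big),\qquad(\alpha,\lambda)=\Big(\frac12,\,\frac1{12\sqrt m}\Big).$$

*There is a chain with one store and recovery time $\tau$ on which every learner has regret $\Omega(\sqrt{\tau T})$ for some $F\in\mathcal F$.*

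**Effect of Noise and Shelf Size.** In the first case, demand is almost deterministic. A finite shelf alone therefore does not give additivity. In the second case, the shelf is about $\sqrt\tau$ times larger than the spread of demand. Thus no additive bound for general chains holds uniformly in the shelf size. For $\tau$ of order $\sqrt T$, both cases force regret of order at least $T^{3/4}$.

## 5 Discussion and Future Work

With finite shelves and some spread in demand, the optimal policy of any supply chain can be learned at a cost that is additive in its recovery time. The proof uses neither convexity nor a near-optimal heuristic.

Several questions remain. Our leading coefficient is linear in $\kappa$, while Theorem 4 forces only $\sqrt\kappa$. The delay term has a gap of a factor $N$. We assume that the laws of the lead times are known, and we do not know whether learning them preserves additivity. Finally, Theorem 2 does not contain Theorem 1, which allows unlimited space and has an efficient algorithm. It would be useful to identify the chains for which these two features can be kept.

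# Appendix

## A Proof Details

We repeatedly use $\kappa\ge48$, $\Lambda\ge\kappa N$, and $R\ge N$. Rewards lie in $[-2N,2N]$, and rewards with a bonus lie in $[-2N,4N]$.

### A.1 Smoothness of the Values: Proof of Lemma 1

**Step 1: Coupling One Shelf.** Let $\psi(z)\triangleq z-z^2/4$. It is nondecreasing on $[0,2]$, and its slope is at least $1/2$ on $[0,1]$.

Consider two copies of a store whose stocks differ by $\Delta\le1$ and which receive the same delivery. Label them so that their levels are $y$ and $y'=y+D$, where $0\le D\le\Delta$. Put $\delta=\min\{D,\lambda/2\}$. Then $\delta\ge D\lambda/2$ and $\lambda-\delta\ge\lambda/2$.

Let $[m_0,m_0+\lambda)$ be the interval in Assumption 2. With probability $\alpha$, draw $U$ uniformly from $[0,\lambda)$ and set

$$d=m_0+U,\qquad d'=m_0+\big((U+\delta)\bmod\lambda\big).$$

Otherwise draw $d=d'$ from the rest of the mixture. Both demands have the correct law.

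In the first case, $d'-d$ equals $\delta$ with probability $1-\delta/\lambda$, and equals $\delta-\lambda$ otherwise. Hence $Z\triangleq(y'-d')-(y-d)$ lies in $[0,2]$, and

$$\mathbb EZ=D,\qquad\operatorname{Var}Z=\alpha\delta(\lambda-\delta)\ge\alpha\lambda^2D/4.$$

The new difference in stock satisfies $0\le\Delta_+\le Z$. Therefore $\mathbb E\Delta_+\le\Delta$, and

$$\mathbb E\psi(\Delta_+)\le\psi(D)-\frac{\operatorname{Var}Z}{4}\le\psi(\Delta)-\frac{\Delta-D}2-\frac{\alpha\lambda^2D}{16}\le\psi(\Delta)-\frac{3\Delta}{\kappa}. \tag{4}$$

**Step 2: Proof of (a).** Consider the closed set of bounded functions $W$ such that

$$|W(u,x)-W(u,x')|\le\kappa\sum_i\psi(|x_i-x'_i|)\quad\text{for all }u,x,x'.$$

We show that the Bellman operator preserves this set. Fix an action. From $(u,x)$ and $(u,x')$, use the same outcome of $P$ and the same supply noise. Couple the demands as in Step 1, independently across stores, and write $\Delta_i=|x_i-x'_i|$.

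The supply costs and the bonuses of the supply channels agree. At store $i$, the expected values of $f_i$ differ by at most $2\Delta_i$, and the bonuses differ by at most $\Delta_i$. By (4), the two action values differ by at most

$$\sum_i\big(3\Delta_i+\kappa\,\mathbb E\psi(\Delta_{i,+})\big)\le\kappa\sum_i\psi(\Delta_i).$$

Maximizing over the common set of actions preserves this bound. The operator is a contraction, so its fixed point $V$ belongs to the set. Since $\psi(z)\le z$, part (a) follows.

**Step 3: Proof of (b).** For $s=(u,x)$ and $s'=(u',x')$, let

$$S\triangleq\sup_{s,s'}\big[V(s')-V(s)-6N\rho(u,u')\big]<\infty.$$

If $u=u'$, the bracket is at most $\kappa N$ by (a). Otherwise, apply Assumption 1 to an optimal action $q'$ at $s'$. The resulting action $q$ gives $V(s)\ge-2N+\gamma\mathbb EV(s_+)$.

We also have $V(s')\le4N+\gamma\mathbb EV(s'_+)$. If $u'_+$ is a true successor, this follows from the Bellman equation. If $u'_+$ is identically $u'$, take $s'_+=s'$ and use $(1-\gamma)V(s')\le4N$. In both cases,

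$$V(s')-V(s)\le6N+6N\,\mathbb E\rho(u_+,u'_+)+\gamma S\le6N\rho(u,u')+\gamma S.$$

Thus $S\le\max\{\kappa N,\gamma S\}$, which implies $S\le\kappa N$. Part (b) follows from $\rho\le\tau$. ∎

### A.2 Visits to a Node under Procrastination: Proof of Lemma 2

Let $\mathcal K$ be the set of epochs in the statement. For a node $\nu$, let $m_k(\nu)$ be its number of visits during epoch $k$. Write $\beta_0(\nu)=\beta(n_{t_{k_0}}(\nu))$.

A node with $n=n_{t_k}(\nu)$ and $m=m_k(\nu)$ contributes

$$\frac1T\sum_{l=0}^{m-1}\big[\beta(n)-2\beta(n+l)\big]$$

to the sum in (3) at the end of the epoch. If $m\le2n$, this is nonpositive, because $\beta(3n)\ge\beta(n)/2$. Otherwise it is at most $m\beta_0(\nu)/T$, because $k\ge k_0$. Hence every $k\in\mathcal K$ satisfies

$$R\le\frac1T\sum_{\nu:\,m_k(\nu)>2n_{t_k}(\nu)}m_k(\nu)\beta_0(\nu). \tag{5}$$

Fix a channel $j$ and an integer $0\le h\le\log_2T$. Let $E_k$ consist of the nodes of this channel that appear in (5) and have $2^h\le m_k(\nu)<2^{h+1}$. The count of such a node is below $2^h$ before epoch $k$ and at least $2^h$ after it. So the sets $E_k$ are disjoint.

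Each $E_k$ lies in the set of nodes of channel $j$ with $m_k(\nu)\ge2^h$. These sets are initial segments of $\mathcal Z$. One of them, say that of $k^*\in\mathcal K$, therefore contains all the others. It follows that

$$\frac1T\sum_{k\in\mathcal K}\sum_{\nu\in E_k}m_k(\nu)\beta_0(\nu)\le\frac2T\sum_{\nu}m_{k^*}(\nu)\beta_0(\nu)=2\sum_{t\in I_{k^*}}B_{t_{k_0}}(y_t)\le2A.$$

Summing over $j$ and $h$ and using (5) gives $|\mathcal K|R\le4N(1+\log_2T)A$. ∎

### A.3 Regret within an Epoch

Call epoch $k$ *valid* if $F\in\mathcal C_{t_k}$.

Whether period $t$ visits $(j,z)$ is determined before $d_{t,j}$ is drawn. So the successive observations at this node are i.i.d. Bernoulli variables with mean $F_j(z)$. Hoeffding's inequality and a union bound over nodes and sample sizes give

$$\mathbb P(\text{some epoch is invalid})\le4NT^2e^{-2\iota}\le T^{-2}. \tag{6}$$

Let $\mathbb E_k$ denote expectation given the history before period $t_k$. Define

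$$g^*\triangleq g(F,0),\qquad g_k\triangleq g(G_k,b_{t_k})+\frac2T,\qquad\Phi_k\triangleq\sum_{t\in I_k}B_t(y_t).$$

In a valid epoch, the choice of $G_k$ and the inequality $b_{t_k}\ge0$ imply

$$g_k\ge g(F,b_{t_k})+1/T\ge g^*+1/T. \tag{7}$$

There are $2NT$ nodes, each of weight $1/T$. Hence on every trajectory,

$$\sum_k\Phi_k\le2N\sum_{n=0}^{T-1}\beta(n)\le\bar\Phi\triangleq6N\sqrt{\iota T}. \tag{8}$$

**Lemma 3.**

*(a) Run any non-anticipating policy under $F$. Let $I\subseteq\{1,\dots,T\}$ be an interval between two stopping times, and let $b$ be a bonus determined before $I$ begins. Conditionally on the history before $I$,*

$$\mathbb E\sum_{t\in I}\big[r_t+b(y_t)-g(F,b)\big]\le2\Lambda.$$

*(b) In every valid epoch of POP,*

$$\mathbb E_k\sum_{t\in I_k}(g_k-r_t)\le6\kappa\,\mathbb E_k\Phi_k+17\Lambda.$$

*Proof.* For a model $(G,b)$, put $w=V_{G,b}-V_{G,b}(s_1)$. The Bellman equation becomes

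$$g(G,b)+w(s)=\max_q\mathbb E_G\big[r+b(y)+\gamma w(s_+)\mid s,q\big]. \tag{9}$$

By Lemma 1(b), both $|w|$ and the span of $w$ are at most $\Lambda$. Since $1-\gamma=1/T$, every interval $I$ satisfies

$$\Big|\sum_{t\in I}\big[w(s_t)-\gamma w(s_{t+1})\big]\Big|\le2\Lambda. \tag{10}$$

For (a), take $G=F$ and bound the maximum in (9) from below by the action played. Sum over $I$ and apply (10). This is legitimate because the event $t\in I$ is determined before period $t$.

For (b), take $G=G_k$ and $b=b_{t_k}$, so that the action played attains the maximum in (9). We must replace $\mathbb E_G$ by $\mathbb E_F$. If $\phi$ is $K$-Lipschitz, integration by parts gives

$$\big|\mathbb E_{F_j}\phi(\min\{y,d\})-\mathbb E_{G_j}\phi(\min\{y,d\})\big|\le K\int_0^y|F_j-G_j|. \tag{11}$$

Both $F$ and $G$ lie in $\mathcal C_{t_k}$. On a cell $[z,z+1/T)$ with $z\in\mathcal Z$, the integrand is at most $2\beta(n_{t_k}(j,z))$ plus the increments of $F_j$ and $G_j$ across the cell. These increments total at most $2$ per channel. Thus

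$$\sum_j\int_0^{y_j}|F_j-G_j|\le2B_{t_k}(y)+4N/T. \tag{12}$$

Condition on the outcome of $P$, and let $\Psi=r+b(y)+\gamma w(s_+)$. We change the laws from $F$ to $G$ one channel at a time.

- First change the demand laws, conditionally on supply noise drawn from $F$. The levels are then fixed and have their true distribution. By Lemma 1(a), $\Psi$ is $(\kappa+1)$-Lipschitz in the sales of each store.
- Then change the supply laws. For fixed demands, $\Psi$ is $(\kappa+3)$-Lipschitz in $e_i$. Since $a_i\le1$, the same holds for $\min\{y_{N+i},d_{N+i}\}$.

By (11) and (12),

$$\mathbb E_G\Psi\le\mathbb E_F\Psi+(\kappa+3)\big(2\,\mathbb E_FB_{t_k}(y)+4N/T\big).$$

Let $W_k=\sum_{t\in I_k}B_{t_k}(y_t)$. Summing (9) over the epoch and using (2) and (10), we obtain

$$\mathbb E_k\sum_{t\in I_k}(g_k-r_t)\le(2\kappa+7)\,\mathbb E_kW_k+2\Lambda+4N(\kappa+3)+2\le3\kappa\,\mathbb E_kW_k+8\Lambda.$$

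The sum in (3) is below $R$ before the last period of the epoch, and that period adds at most $2N\le2R$. Hence $W_k\le2\Phi_k+3R$. Part (b) follows because $\kappa R=\Lambda$. ∎

### A.4 From Regret to the Number of Epochs: Proof of Theorem 2

**Step 1: Regret Decomposition.** By Lemma 3(a) with $b=0$, the benchmark in (1) is at most $Tg^*+2\Lambda$. Since $g^*-r_t\le4N$, inequality (6) shows that invalid epochs contribute at most $4N$ to $\mathbb E\sum_t(g^*-r_t)$.

Let $K_{\mathrm{valid}}$ be the number of valid epochs. Validity is determined when an epoch begins. So (7), (8), and Lemma 3(b) give

$$\mathrm{Reg}_T\le2\Lambda+4N+6\kappa\bar\Phi+17\Lambda\,\mathbb EK_{\mathrm{valid}}. \tag{13}$$

Call a valid epoch *heavy* if $\mathbb E_k\Phi_k>R$, and *light* otherwise. By (8), the expected number of heavy epochs is at most $\bar\Phi/R$.

**Step 2: Bounding the Number of Light Epochs.** For a valid epoch, put $\varepsilon_k=g_k-g^*$. By (7) and the range of the rewards, $\varepsilon_k\in[1/T,8N]$. Group the valid epochs by the value of $\lfloor\log_2(T\varepsilon_k)\rfloor$. There are at most $J\triangleq1+\log_2(8NT)$ groups.

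Let $k$ be light. Lemma 3(b) gives

$$\mathbb E_k\sum_{t\in I_k}(g_k-r_t)\le23\Lambda. \tag{14}$$

Adding Lemma 3(a) with $b=0$ yields

$$\varepsilon_k\,\mathbb E_k|I_k|\le25\Lambda. \tag{15}$$

Let $k_0\le k$ be the first valid epoch in the group of $k$. It is determined when epoch $k$ begins, and $\varepsilon_{k_0}\le2\varepsilon_k$. By (7),

$$g(F,b_{t_{k_0}})\le g_{k_0}\le g_k+\varepsilon_k.$$

Now apply Lemma 3(a) on $I_k$ with the old bonus $b_{t_{k_0}}$. Together with (2), (14), and (15), it gives

$$\mathbb E_k\sum_{t\in I_k}B_{t_{k_0}}(y_t)\le2N+2\Lambda+\mathbb E_k\sum_{t\in I_k}(g_k+\varepsilon_k-r_t)\le51\Lambda.$$

Call the light epoch *typical* if $\sum_{t\in I_k}B_{t_{k_0}}(y_t)\le102\Lambda$. By Markov's inequality, this has conditional probability at least $1/2$.

By Lemma 2 with $A=102\Lambda$, each group contains at most $408\kappa N(1+\log_2T)$ complete typical epochs. At most one epoch overall is incomplete. Lightness is determined when an epoch begins, so the expected number of light epochs is at most twice that of typical ones. It is therefore at most

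$$2+816\,\kappa N(1+\log_2T)J=O(\kappa N\iota^2).$$

**Step 3: Merging the Bounds.** We have shown that $\mathbb EK_{\mathrm{valid}}\le\bar\Phi/R+O(\kappa N\iota^2)$. Substituting into (13) and using $\Lambda/R=\kappa$ gives

$$\mathrm{Reg}_T\le23\kappa\bar\Phi+O(\kappa N\Lambda\iota^2),$$

which is the stated regret bound. By (6), the expected number of invalid epochs is at most $1$. Since $\bar\Phi/R=6\kappa\sqrt{\iota T}/(6\tau+\kappa)$, the bound on the number of epochs follows too. ∎

## B Proofs of the Lower Bounds

All instances start empty and have supply noise identically equal to $1$. We use Pinsker's inequality and the estimate

$$\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\eta}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1-\eta}2\big)\Big)=\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2\qquad(0\le\eta\le\tfrac12). \tag{16}$$

### B.1 Proof of Theorem 3

**Step 1: The Instance.** Each store has its own supplier with lead time $\tau$. It may order nothing, or a full shelf at cost $1/2$. Each unit sold earns $1$.

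For a sign $\sigma\in\{-1,1\}$ and $0<\eta\le1/2$, demand has density $2(1-\sigma\eta)$ on $[\frac12,\frac34)$ and $2(1+\sigma\eta)$ on $[\frac34,1)$. Assumption 2 holds with $\alpha=\lambda=1/2$. The mean demand is $3/4+\sigma\theta$, where $\theta=\eta/8$.

**Step 2: Rewards at One Store.** Let $e_t\in\{0,1\}$ be the delivery in period $t>\tau$. A delivery sells $d_t$ at once. The remainder $1-d_t\le1/2$ is sold in the next period if $e_{t+1}=0$. If $e_{t+1}=1$, the shelf is refilled regardless of the remainder.

Both $e_t$ and $e_{t+1}$ are ordered before $d_t$ is drawn. Put $X_t=e_te_{t+1}$ for $t<T$, $X_T=e_T$, and $n=T-\tau$. Leaving out the cost of orders that arrive too late, the expected reward equals

$$\mathbb E\Big[\frac{e_{\tau+1}}4+\frac14\sum_{t=\tau+1}^{T-1}\max\{e_t,e_{t+1}\}+\sigma\theta\sum_{t=\tau+1}^TX_t\Big]\le\frac n4+\sigma\theta\,\mathbb E\sum_{t=\tau+1}^TX_t.$$

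For $\sigma=1$, a delivery in every period earns $n/4+\theta n$. For $\sigma=-1$, alternating deliveries earn at least $n/4-\theta$. The regrets under the two signs therefore sum to at least

$$\theta\Big(\sum_{t=\tau+1}^T\big[\mathbb P_+(X_t=0)+\mathbb P_-(X_t=1)\big]-1\Big). \tag{17}$$

**Step 3: Two Choices of $\eta$.** Take $\eta=1/(4\sqrt T)$. By (16), the two laws of the uncensored demand sequence are within total variation $1/2$. Every bracket in (17) is then at least $1/2$, so (17) is $\Omega(\sqrt T)$.

Take instead $\eta=1/2$. The variables $X_{\tau+1},\dots,X_{2\tau}$ are fixed before any sale is observed. Their brackets equal $1$, so (17) is at least $(\tau-1)/16$.

Use the better choice of $\eta$, and draw the signs of the stores independently and uniformly. The argument applies to each store conditionally on the other signs, and regret adds across stores. The average regret is thus $\Omega(N(\sqrt T+\tau))$. ∎

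### B.2 Proof of Theorem 4

**Step 1: The Instance.** Divide time into blocks of $m+3$ periods. At the start of each block, the learner accepts or declines a contract. The contract delivers $2/3$ in the first period, $1/3$ in each of the next $m-1$ periods, and nothing in the last three. It also pays the learner a fee, spread evenly over the block. Declining gives no deliveries and no fee. The only other reward is the holding term $-x_{t+1}$.

Every state of this chain can be reached from every other within $2m+6$ periods, so Assumption 1 holds. All demands below are at least $1/4$, so each block ends with an empty shelf.

We will construct two demand laws $F_\pm$ whose $T$-fold products are within total variation $1/2$. Their expected holding costs per accepted contract will satisfy

$$H_--H_+\ge\frac{m^{3/2}}{240\sqrt T}. \tag{18}$$

Set the fee to $(H_++H_-)/2$, which is at most $m+3$. Accepting is optimal under $F_+$ and declining is optimal under $F_-$. Each wrong decision costs $(H_--H_+)/2$. In every block, the two error probabilities sum to at least $1/2$. One of the laws therefore has regret at least

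$$\frac{H_--H_+}{8}\cdot\frac T{m+3}=\Omega(\sqrt{mT})=\Omega(\sqrt{\tau T}).$$

**Step 2: Nearly Deterministic Demand.** Let demand be uniform on $[1,2)$ with probability $p$, and equal to $1/3$ otherwise. Take $p_\pm=(1\pm\eta)/(2m)$ with $\eta=\frac14\sqrt{m/T}$. Both laws satisfy Assumption 2 with $(\alpha,\lambda)=(1/(4m),1)$. Their KL divergence is at most

$$\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac1{3T}.$$

During the first $m$ periods of a contract, the leftover is $1/3$ until the first large demand. At all other times it is $0$. Thus $H(p)=\frac13\sum_{l=1}^m(1-p)^l$.

On $[p_-,p_+]$ we have $(1-p)^{l-1}\ge3/8$ for $l\le m$. Hence $-H'(p)\ge m^2/16$. Since $p_+-p_-=\eta/m$, inequality (18) follows.

**Step 3: A Large Shelf.** Let $\lambda=1/(12\sqrt m)$, and let demand be $1/3+\lambda\xi$ with $\xi=Y/2-U$. Here $Y\sim\mathrm{Ber}(p)$, and $U$ is independent and uniform on $(0,\frac12]$. Take $p_\pm=(1\pm\eta)/2$ with $\eta=1/(4\sqrt T)$. Assumption 2 holds with $\alpha=1/2$, and (16) gives the bound on total variation.

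The holding cost $\mathcal H$ of a contract is nonincreasing in each $Y_l$. Differentiating the product measure gives

$$-H'(p)=\sum_{l=1}^{m+3}\mathbb E\big[\mathcal H|_{Y_l=0}-\mathcal H|_{Y_l=1}\big],$$

and every difference in this sum is nonnegative.

Fix $l\le m$ and $p\in[p_-,p_+]$. Since $\operatorname{Var}\xi\le1/4$, Kolmogorov's maximal inequality shows that, with probability at least $15/16$,

$$\lambda\Big|\sum_{i\le t,\ i\ne l}(\xi_i-\mathbb E\xi)\Big|\le\frac16\quad\text{for all }t\le m.$$

Also $\lambda m|\mathbb E\xi|\le1/192$ and $\lambda|\xi_l|\le1/24$. On this event, for either value of $Y_l$, we have $\lambda|\sum_{i\le t}\xi_i|<1/3$ for all $t\le m$. The shelf then neither empties nor overflows, and the leftover after period $t$ is $1/3-\lambda\sum_{i\le t}\xi_i$.

Changing $Y_l$ from $0$ to $1$ thus lowers the leftover by $\lambda/2$ in periods $l,\dots,m$. Consequently,

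$$-H'(p)\ge\frac{15}{16}\cdot\frac\lambda2\cdot\frac{m^2}2\ge\frac{\lambda m^2}5.$$

Integrating over $[p_-,p_+]$, which has length $\eta$, gives (18). ∎

## C Relaxing the Demand Assumption

### C.1 Integer Units

Suppose that the shelf holds $M$ units and that all stocks, levels, deliveries, and noise values lie in $M^{-1}\mathbb Z$, with $a_{t,i}\in\{0,1\}$. Redefine $\mathcal F$ to consist of laws on this lattice. Require each demand law to give weight $\alpha$ to the uniform law on $\lambda M$ consecutive lattice points, where $\lambda M$ is even.

The shift $\delta=\min\{D,\lambda/2\}$ in Appendix A.1 is then a lattice point. So the rotation preserves the uniform component, and the mean and variance of $Z$ are unchanged. In (11), extend $\phi$ linearly between lattice points. All other steps are the same, and Theorem 2 holds as stated.

### C.2 Unknown Spread

Suppose that Assumption 2 holds with unknown parameters $(\alpha_0,\lambda_0)$. Run POP with $\lambda=1/\ln T$ and $\alpha=1/\ln^2T$.

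A uniform component of weight $\alpha_0$ and length $\lambda_0$ contains one of weight $\alpha_0\lambda/\lambda_0$ and length $\lambda$, for any $\lambda\le\lambda_0$. Hence the chosen parameters are valid once $\ln T\ge\max\{1/\alpha_0,1/\lambda_0\}$. For all such $T$, Theorem 2 applies with $\kappa=48\ln^4T$ and gives regret $\tilde O(N\sqrt T+N^2(\tau+1))$.
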